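# On the Number of Rounds in Leverage Score Sampling and Optimal Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast leverage score samplers for kernel matrices are sequential: the entries they read at one stage depend on those read before. BLESS, for instance, goes through $\log(1/\lambda)$ scales to reach regularization $\lambda$. We determine how far this can be improved when the effective dimension grows at most like $\lambda^{-1/\alpha}$. For every $\alpha>1$ and every number of rounds $r$, we find the optimal trade-off between kernel evaluations, sampled columns and regularization, up to powers of $r$ and of a logarithm. The lower bound holds for all randomized algorithms, and a pipelined variant of BLESS attains it. Three rounds already need polynomially fewer evaluations than BLESS. Reaching the minimum number of evaluations takes $\Theta(\log\log\frac1\lambda)$ rounds if $\alpha\neq2$, and $\Theta(\log\frac1\lambda/\log\log\frac1\lambda)$ rounds if $\alpha=2$. The same trade-off governs the choice of Nyström centers in least squares learning.

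## 1 Introduction

Large kernel matrices are usually replaced by a subset of their columns. To resolve the spectrum down to a level $\lambda$, uniform sampling needs about $1/\lambda$ columns in the worst case [3]. Sampling by ridge leverage scores needs only about $d_{\rm eff}(\lambda)$, the effective dimension [2]. The scores are themselves expensive, and several algorithms approximate them from few entries of the matrix [2, 4, 5]. BLESS, by Rudi, Calandriello, Carratino and Rosasco [1], reads $\widetilde O(d_{\rm eff}(\lambda)/\lambda)$ entries, however many data points there are. It lowers the regularization geometrically, and uses the columns found at each level to score the candidates at the next.

Kernel evaluations within a level can be done in parallel, but the levels must follow one another. At the opposite extreme, the method of [2] fixes all its evaluations in advance and needs many more of them. In this paper we ask what is possible between these extremes, and whether a long chain of scales is ever necessary. We work under the capacity condition $d_{\rm eff}(\lambda)\le\lambda^{-1/\alpha}$, used in [1] to derive learning rates.

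We make two contributions. The first is a lower bound for every number of rounds, together with an algorithm that attains it. Selecting $\widetilde O(\lambda^{-1/\alpha})$ columns in $r$ rounds takes $\widetilde\Theta(\lambda^{-e_r})$ kernel evaluations, where $e_r$ is given by an explicit recursion that starts with
$$e_1=2,\qquad e_2=\frac{4\alpha-2}{3\alpha-2},\qquad e_3=\frac{2(2\alpha-1)^2}{8\alpha^2-11\alpha+4}.$$
The exponent of BLESS is $1+1/\alpha$, which exceeds $e_3$ for every $\alpha>1$. No fixed number of rounds is optimal. The exponents converge exponentially fast, except at $\alpha=2$, where $e_r=1+1/(2r-2)$ for all $r\ge5$.

The second contribution concerns supervised learning. We show that the same recursion gives the smallest excess risk available in the span of the selected centers, even if the selection may use the outputs. To our knowledge, no trade-off between rounds and kernel evaluations was known for either problem.

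## 2 Leverage score sampling in few rounds

We first fix the problem and the model of computation and review earlier work. We then give the algorithm and the main results.

### 2.1 Leverage score sampling

Let $\widehat K\in\mathbb R^{n\times n}$ be positive semidefinite. Its leverage scores and effective dimension are
$$\ell(i,\lambda)=\big(\widehat K(\widehat K+\lambda nI)^{-1}\big)_{ii},\qquad d_{\rm eff}(\lambda)=\sum_{i=1}^n\ell(i,\lambda).$$
Following [1], a list of indices $J$ and a positive diagonal matrix $A$ define approximate scores
$$\widetilde\ell_J(i,\lambda)=(\lambda n)^{-1}\big(\widehat K_{ii}-\widehat K_{J,i}^\top(\widehat K_{J,J}+\lambda nA)^{-1}\widehat K_{J,i}\big).$$
The task is to find a short list $J$, and weights $A$, such that
$$\frac{\ell(i,\lambda)}{1+t}\le\widetilde\ell_J(i,\lambda)\le(1+t)\,\ell(i,\lambda)\qquad\text{for all }i\in[n].\tag{1}$$

Fix $\alpha>1$ and put $\beta=1-1/\alpha$. Let $\mathcal K_\alpha$ be the class of positive semidefinite matrices with diagonal entries at most $1$ and $d_{\rm eff}(\lambda')\le(\lambda')^{-1/\alpha}$ for all $\lambda'>0$. For simplicity, $1/\lambda\ge2$ is a power of two.

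### 2.2 Rounds of kernel evaluations

An *$r$-round algorithm* requests a set of entries of $\widehat K$ and receives their values. It does this $r$ times and then returns $(J,A)$. Each request may depend on earlier answers and on internal randomness. The cost is the total number of entries requested, and other computation is free. As in [1, 2, 4, 5], the inputs are accessed only through the kernel.

The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $r$ and of logarithms, with $\alpha$, $t$ and the failure probability fixed.

### 2.3 Previous algorithms and lower bounds

**Two-Pass sampling [2].** All points are compared with $\widetilde O(1/\lambda)$ uniform columns. In our model this is one round.

**Recursive-RLS [4] and SQUEAK [5].** Both use $\widetilde O(n\,d_{\rm eff}(\lambda))$ evaluations. The first repeatedly halves the data, and the distributed form of the second merges summaries along a tree. Each takes $O(\log n)$ rounds.

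**BLESS [1].** At level $\lambda_h$, about $1/\lambda_h$ fresh points are compared with the columns kept at the previous level. On $\mathcal K_\alpha$ this takes $O(\log\frac1\lambda)$ rounds and $\widetilde O(\lambda^{-1-1/\alpha})$ evaluations. See [6] for a recent survey of these and related column selection methods.

**Kernel query lower bounds [7, 8, 9].** These treat learning, low-rank approximation, ridge regression and clustering, with no limit on rounds. We borrow the use of block-diagonal hard instances from [7, 9].

**Rounds of comparisons [10, 11, 12].** Trading rounds for queries goes back to Valiant [10]. On a block-diagonal matrix, a kernel evaluation asks whether two points lie in the same class. Devanny, Goodrich and Jetviroj [11] study such queries in parallel, and also analyze the sequential cost for Zipf class sizes, where the exponent $2$ appears as a threshold. Black, Mazumdar and Saha [12] determine the deterministic $r$-round cost of recovering a whole partition into $k$ classes. Those results do not cover randomized algorithms that may ignore most points and need only represent the large classes.

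### 2.4 Leverage score sampling with P-BLESS

Algorithm 1 keeps one list of points for each scale $m\in\mathcal S=\{1,2,4,\dots,1/\lambda\}$. The list $J_m$ is accurate at regularization $1/m$ from the start, and becomes shorter as the rounds proceed. In each round, every list is thinned using the finest list it can afford to be compared with.

The uniform samples of size proportional to $m$, and the use of scores from a coarser scale, come from BLESS [1]. Thinning by decreasing inclusion probabilities comes from SQUEAK [5]. The difference lies in the schedule: all scales advance together.

> **Algorithm 1: Pipelined BLESS (P-BLESS)**
>
> **Input:** regularization $\lambda$, rounds $r$, budget parameter $B$, integer $q$.
>
> 1. For each $m\in\mathcal S$, draw a list $J_m$ of $qm$ independent uniform indices. Give each list entry $j$ a probability $p_j=1$ and an independent uniform $\omega_j\in(0,1]$. Write $P_m=\operatorname{diag}(p_j)_{j\in J_m}$.
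> 2. Repeat $r$ times. For all $m\in\mathcal S$ simultaneously, using the lists and probabilities from the start of the round:
>    - Take the largest $s\in\mathcal S$ with $s\le m$ and $|J_s|(|J_s|+|J_m|)+|J_m|\le136q^2B$. If there is none, leave $J_m$ unchanged.
>    - For each $j\in J_m$, compute $\widetilde z_j=\widehat K_{jj}-\widehat K_{J_s,j}^\top(\widehat K_{J_s,J_s}+qP_s)^{-1}\widehat K_{J_s,j}$.
>    - Replace $p_j$ by $\min(p_j,\widetilde z_j)$, and delete $j$ from $J_m$ if $\omega_j>p_j$.
>
> **Output:** $J=J_{1/\lambda}$ and $A=qP_{1/\lambda}/(\lambda n)$.

Its behavior is described by functions on $[0,1]$. Set $F_0(c)=G_0(c)=c$ and
$$\begin{aligned}G_{h+1}(c)&=\max_{0\le u\le1/2}\ \min\{F_h(1-u),\ c+\beta F_h(u)\},\\ F_{h+1}(c)&=\min\{\alpha c,\ G_{h+1}(c)\}.\end{aligned}\tag{2}$$
Informally, $B^{F_h(c)}$ is the finest scale that $B^c$ columns can represent after $h$ rounds. A budget $B$ allows a list of length $B^{1-u}$ to be compared with one of length $B^u$. The shorter list represents the scale $s=B^{F_h(u)}$, and a fraction $s^{-\beta}$ of uniformly drawn points survives comparison with it. The term $\alpha c$ reflects that scale $m$ may require $m^{1/\alpha}$ columns.

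### 2.5 Theoretical guarantees and lower bound

**Theorem 1.** *Let $\widehat K\in\mathcal K_\alpha$, $r\ge1$, $B\ge2$, $c\in[0,1]$ and $t,\delta\in(0,1]$. Suppose that*
$$\lambda\ge B^{-F_r(c)},\qquad q\ge\frac{128r^2}{t^2}\log\frac{49r}{\lambda^2\delta}.$$
*Algorithm 1 uses $r$ rounds and at most $136q^2r|\mathcal S|B$ evaluations. With probability at least $1-\delta$, its output satisfies (1) and $|J|\le8qB^c$.*

The algorithm does not need to know $\alpha$ or $c$. Our main result shows that no other use of $r$ rounds does substantially better.

**Theorem 2.** *For each $\alpha>1$ there is a constant $\nu_\alpha$ such that the following holds. Let $r\ge1$, $B\ge2$, $c\in[0,1]$ and $L=(2r\log_2B)^{\nu_\alpha}$, and suppose that*
$$\lambda\le B^{-F_r(c)}/L,\qquad n\ge1/\lambda.$$
*Consider any randomized $r$-round algorithm that makes at most $B/L$ evaluations and returns at most $B^c/L$ columns. On some $n\times n$ matrix in $\mathcal K_\alpha$, it violates (1) for $t=1$ with probability at least $0.9$.*

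The hard matrix has blocks of Zipf-distributed sizes. A point that has failed to match many others is more likely to lie in a small block, and the proof assigns it a weight that measures this. Evaluations can concentrate the weight of a set on fewer points, but barely increase its expected total. Concentrating it requires comparisons with a set that already has large weight. These two constraints reproduce (2).

The case of most interest is when $|J|$ is of the order of the bound on the effective dimension. Define
$$e_r=\frac1{F_{r-1}(1/2)},\qquad e_\infty=\max\{1,2/\alpha\}.$$

**Corollary 1.** *For $n\ge1/\lambda$, achieving (1) on $\mathcal K_\alpha$ with $\widetilde O(\lambda^{-1/\alpha})$ columns in $r$ rounds takes $\widetilde\Theta(\lambda^{-e_r})$ evaluations.*

**Proposition 1.** *The exponents $e_1,e_2,e_3$ have the values given in Section 1. Let $R_1=2-1/\alpha$ and $R_{h+1}=1+(\alpha-1)R_h$. Then:*

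*(a) $e_r\ge1+1/(2R_{r-1}-1)$ for all $r\ge2$.*

*(b) Equality holds in (a) if $\alpha=2$ and $r\ge5$, where it reads $e_r=1+1/(2r-2)$. It also holds if $\alpha>2$ and $r$ is large enough.*

*(c) If $\alpha\ne2$, then $e_r-e_\infty=\exp(-\Theta(r))$ as $r\to\infty$.*

**Corollary 2.** *Allow $\lambda^{-e_\infty}$ evaluations and $\lambda^{-1/\alpha}$ columns, each multiplied by a fixed, sufficiently large power of $\log\frac1\lambda$. The number of rounds necessary and sufficient to achieve (1) on $\mathcal K_\alpha$ is*
$$\Theta\Big(\log\log\frac1\lambda\Big)\quad\text{if }\alpha\ne2,\qquad\qquad\Theta\Big(\frac{\log(1/\lambda)}{\log\log(1/\lambda)}\Big)\quad\text{if }\alpha=2.$$

Thus BLESS's own budget does not call for a long chain of scales. The least number of rounds at that budget is two if $\alpha\le2$, and three otherwise. For the optimal budget at $\alpha=2$, however, a chain almost as long as that of BLESS is unavoidable. Table 1 summarizes the comparison.

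| Algorithm | Rounds | Evaluations | Columns |
|---|---|---|---|
| Uniform sampling [3] | $0$ | $0$ | $1/\lambda$ |
| Two-Pass [2] | $1$ | $n/\lambda$ | $\lambda^{-1/\alpha}$ |
| Recursive-RLS [4], distributed SQUEAK [5] | $\log n$ | $n\lambda^{-1/\alpha}$ | $\lambda^{-1/\alpha}$ |
| BLESS [1] | $\log(1/\lambda)$ | $\lambda^{-1-1/\alpha}$ | $\lambda^{-1/\alpha}$ |
| This work, upper and lower bound | $r$ | $\lambda^{-e_r}$ | $\lambda^{-1/\alpha}$ |

*Table 1. Cost of achieving (1) on $\mathcal K_\alpha$. The last two columns omit logarithmic factors and powers of $r$.*

## 3 Supervised learning with few rounds

We now turn to least squares. Let $K$ be a kernel bounded by $1$, with reproducing kernel Hilbert space $\mathcal H$. Let $(x_i,y_i)_{i=1}^n$ be independent draws from a distribution $\rho$ with $|y|\le1$.

We call the problem *admissible* if two conditions hold. The expected squared loss has a minimizer $f_{\mathcal H}\in\mathcal H$ of norm at most $1$. The covariance operator $C=\mathbb E\,K_x\otimes K_x$ satisfies $\operatorname{Tr}C(C+\lambda'I)^{-1}\le(\lambda')^{-1/\alpha}$ for all $\lambda'>0$. The excess risk of $f\in\mathcal H$ is $\mathcal R(f)=\mathbb E(f(x)-f_{\mathcal H}(x))^2$.

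### 3.1 Selecting Nyström centers

Nyström ridge regression [13], FALKON [14] and FALKON-BLESS [1] first select centers $J$ and then fit a function in their span. However the fitting is done, the excess risk is at least
$$\mathcal R(J)=\min\big\{\mathcal R(f):f\in\operatorname{span}\{K_{x_j}:j\in J\}\big\}.$$
We count only the rounds and evaluations used to select $J$. The selection rule may read all the outputs $y_i$ for free.

### 3.2 Statistical properties

**Theorem 3.** *Let $r\ge1$, $B\ge2$ and $c\in[0,1]$.*

*(a) Take $\lambda$ and $q$ as in Theorem 1 with $t=1$, and let $n\ge2q/\lambda$. Run Algorithm 1 with disjoint sets of training points as initial lists. On every admissible problem, with probability at least $1-\delta$, we have $|J|\le8qB^c$ and $\mathcal R(J)\le\lambda$.*

*(b) Let $L$ be as in Theorem 2. There is an admissible problem on which, for every $n$, every $r$-round rule with at most $B/L$ evaluations and $B^c/L$ centers has $\mathcal R(J)\ge B^{-F_r(c)}/L$ with probability at least $0.9$.*

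**Statistics.** The optimal rate under the capacity condition is $\lambda_*=n^{-\alpha/(\alpha+1)}$, and FALKON-BLESS attains it with $\widetilde O(\lambda_*^{-1/\alpha})$ centers [1]. By Theorem 3 and the calculation that proves Corollary 1, selecting that many centers with $\mathcal R(J)=O(\lambda_*)$ in $r$ rounds costs $\widetilde\Theta(\lambda_*^{-e_r})$ evaluations. Access to the outputs does not reduce this cost.

**Computations.** The fitting stage of FALKON-BLESS makes $\widetilde O(\lambda_*^{-1-2/\alpha})$ evaluations. Selection stays within this budget exactly when $e_r\le1+2/\alpha$. The least number of selection rounds is therefore one for $\alpha\le2$, two for $2<\alpha\le3+\sqrt5$, and three for $\alpha>3+\sqrt5$.

## 4 Conclusions

Under polynomial decay, recursion (2) describes what a given number of rounds, evaluations and columns can achieve, both for leverage score sampling and for selecting Nyström centers. BLESS can be improved in rounds and evaluations at once, and Theorem 2 gives the limit of such improvements.

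We have not optimized the logarithmic factors or the arithmetic cost of Algorithm 1. The lower bound does not apply to methods that inspect the coordinates of the inputs. Its extension to arbitrary spectra is open, because our proof uses the concavity of $G_h$.

## References

[1] A. Rudi, D. Calandriello, L. Carratino, L. Rosasco. On fast leverage score sampling and optimal learning. NeurIPS, 2018. arXiv:1810.13258.

[2] A. El Alaoui, M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. NeurIPS, 2015.

[3] F. Bach. Sharp analysis of low-rank kernel matrix approximations. COLT, 2013.

[4] C. Musco, C. Musco. Recursive sampling for the Nyström method. NeurIPS, 2017.

[5] D. Calandriello, A. Lazaric, M. Valko. Distributed adaptive sampling for kernel matrix approximation. AISTATS, 2017.

[6] E. N. W. Epperly, D. Kressner, Y. Nakatsukasa. Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157, 2026.

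[7] N. Cesa-Bianchi, Y. Mansour, O. Shamir. On the complexity of learning with kernels. COLT, 2015.

[8] C. Musco, D. P. Woodruff. Sublinear time low-rank approximation of positive semidefinite matrices. FOCS, 2017.

[9] M. Fernández V, D. P. Woodruff, T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. ICML, 2019.

[10] L. G. Valiant. Parallelism in comparison problems. SIAM Journal on Computing, 1975.

[11] W. E. Devanny, M. T. Goodrich, K. Jetviroj. Parallel equivalence class sorting: algorithms, lower bounds, and distribution-based analysis. SPAA, 2016.

[12] H. Black, A. Mazumdar, B. Saha. Learning partitions with optimal query and round complexities. COLT, 2025.

[13] A. Rudi, R. Camoriano, L. Rosasco. Less is more: Nyström computational regularization. NeurIPS, 2015.

[14] A. Rudi, L. Carratino, L. Rosasco. FALKON: an optimal large scale kernel method. NeurIPS, 2017.

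[15] J. A. Tropp. An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning, 2015.

[16] B. Haeupler, B. Saha, A. Srinivasan. New constructive aspects of the Lovász local lemma. Journal of the ACM, 2011.

## A Theoretical analysis of the recursion

### A.1 Notation and preliminary results

Put $\theta_0=0$ and $\theta_{h+1}=F_h(1/2)$, so that $e_r=1/\theta_r$. Note that $1+\alpha\beta=\alpha$.

**Lemma 1.** *For every $h\ge0$:*

*(a) $F_h$ and $G_h$ are continuous, concave and nondecreasing. Also $F_h(0)=0$, $F_h(1)=1$ and $F_h\le F_{h+1}$.*

*(b) $\theta_h\le\theta_{h+1}$ and $1/2\le\theta_{h+1}\le\min(1,\alpha/2)$.*

*(c) $G_h(c)\le c+\beta\theta_h$.*

*(d) $F_h(c)=\alpha c$ for $c\le\theta_h/\alpha$. For $c\ge\theta_h/\alpha$, and in particular for $c\ge1/2$, $F_h(c)=G_h(c)$.*

*Proof.* For (a), use induction. The inner minimum in (2) is jointly continuous and jointly concave in $(c,u)$, and nondecreasing in $c$. Maximizing over $u$ preserves these properties. The endpoint values follow directly from (2). Taking $u=0$ gives $F_1\ge F_0$, and the map $F_h\mapsto F_{h+1}$ is monotone.

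Part (b) follows from (a) and $c\le F_h(c)\le\alpha c$. Part (c) follows from $u\le1/2$ in (2).

Part (d) is clear for $h=0$, so let $h\ge1$. If $c\le\theta_h/\alpha$, taking $u=1/2$ gives $G_h(c)\ge\min(\theta_h,c+\beta\theta_h)\ge\alpha c$. If $c\ge\theta_h/\alpha$, then (c) gives $G_h(c)\le\alpha c$. ∎

### A.2 Proof of Proposition 1

**First exponents.** We have $\theta_1=1/2$. For $c\ge1/(2\alpha)$, equating the two terms in (2) gives $F_1(c)=(c+\beta)/(1+\beta)$. Hence $\theta_2=(1/2+\beta)/(1+\beta)$.

The function $F_1(1-u)-1/2-\beta F_1(u)$ is nonnegative at $u=1/(2\alpha)$ and nonpositive at $u=1/2$. At a zero between these points, $F_1(1-u)=\theta_3$. Since $F_1$ is affine on $[u,1-u]$, also $F_1(u)=2\theta_2-\theta_3$. Thus $\theta_3=(1/2+2\beta\theta_2)/(1+\beta)$. Substituting $\beta=1-1/\alpha$ gives the stated values.

**Part (a).** We claim that
$$F_h(c)\le1-(1-c)/R_h\qquad(h\ge1).\tag{3}$$
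For $h=1$, maximize $\min(1-u,c+\beta u)$ over all real $u$. For the inductive step, use $F_h(u)\le\alpha u$ to get
$$G_{h+1}(c)\le\max_{u\in\mathbb R}\min\{1-u/R_h,\ c+(\alpha-1)u\}=1-(1-c)/R_{h+1}.$$
Setting $c=1/2$ in (3) proves (a).

**Part (c).** The concave function $F_h$ passes through $(\theta_h/\alpha,\theta_h)$ and $(1,1)$. Comparing it with the chord at $1/2$ gives
$$1-\theta_{h+1}\le\frac{1-\theta_h}{2(1-\theta_h/\alpha)}.\tag{4}$$
If $\alpha>2$, this implies $1-\theta_{h+1}\le(1-\theta_h)/(2\beta)$, where $2\beta>1$. If $\alpha<2$, subtracting $1-\alpha/2$ from both sides gives $\alpha/2-\theta_{h+1}\le2\beta(\alpha/2-\theta_h)$, where $2\beta<1$. So $e_r-e_\infty$ decays at least exponentially.

The reverse bound follows from (a). If $\alpha>2$, then $R_h=O((\alpha-1)^h)$. If $\alpha<2$, put $R_\infty=1/(2-\alpha)$, so that $e_\infty=1+1/(2R_\infty-1)$. Then
$$R_\infty-R_h=(\alpha-1)^{h-1}\,\frac{2(\alpha-1)^2}{\alpha(2-\alpha)}.$$

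**Part (b).** Call $v$ *$h$-exact* if (3) is an equality at $c=1-v$. By concavity, every smaller $v\ge0$ is then $h$-exact. We must show that $1/2$ is $(r-1)$-exact. The formula for $F_1$ shows that it is $1$-exact.

If $u\le\theta_h/\alpha$ is $h$-exact, then $uR_{h+1}/R_h$ is $(h+1)$-exact. Indeed, $c=1-uR_{h+1}/R_h$ equals $F_h(1-u)-\beta F_h(u)$. Hence both $G_{h+1}(c)$ and $\alpha c$ are at least $F_h(1-u)=1-(1-c)/R_{h+1}$.

For $\alpha>2$, the largest $h$-exact value $v_h$ therefore satisfies $v_{h+1}\ge\min\{(\alpha-1)v_h,\ \beta\theta_h\}$. Since $\alpha-1>1$ and $\beta\theta_h\to\beta>1/2$, we have $v_h\ge1/2$ for all large $h$.

For $\alpha=2$ we have $R_h=h+1/2$ and $(\theta_1,\theta_2,\theta_3)=(1/2,\,2/3,\,7/9)$. Taking in turn $u=1/4,\,1/3,\,7/18$ shows that $5/12$ is $2$-exact, $7/15$ is $3$-exact and $1/2$ is $4$-exact. By (4), $1/(1-\theta_h)$ grows by at least $1$ at each step, so $\theta_h\ge R_h/R_{h+1}$ for $h\ge3$. Taking $u=R_h/(2R_{h+1})$ now shows by induction that $1/2$ is $h$-exact for all $h\ge4$. ∎

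## B Theoretical analysis for Algorithm 1

### B.1 Notation and preliminary results

Write $\widehat K_{ij}=\langle\phi_i,\phi_j\rangle$ and $\widehat C=\frac1n\sum_i\phi_i\otimes\phi_i$. Define
$$z_m(i)=\langle\phi_i,(I+m\widehat C)^{-1}\phi_i\rangle,\qquad T_m=\sum_{j\in J_m}\frac{\phi_j\otimes\phi_j}{qp_j}.$$
The quantity $z_m(i)$ is at most $1$ and nonincreasing in $m$. Its average over $i$ is $d_{\rm eff}(1/m)/m\le m^{-\beta}$. By the Woodbury identity,
$$\begin{gathered}\widetilde z_j=\langle\phi_j,(I+T_s)^{-1}\phi_j\rangle,\\ \lambda n\,\ell(i,\lambda)=z_{1/\lambda}(i),\qquad\lambda n\,\widetilde\ell_J(i,\lambda)=\langle\phi_i,(I+T_{1/\lambda})^{-1}\phi_i\rangle.\end{gathered}\tag{5}$$

**Lemma 2.** *Let $Z_j$ be finitely many independent positive semidefinite operators with $\|Z_j\|\le2/q$. Suppose that $\Theta=\sum_j\mathbb EZ_j$ has norm at most $3/2$ and trace at most $2m$, where $m\ge1$. Then, for $0<\eta\le1$,*
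$$\mathbb P\Big(\Big\|\sum_jZ_j-\Theta\Big\|>\eta\Big)\le24m\,e^{-q\eta^2/8}.$$

*Proof.* We use the intrinsic Bernstein inequality [15, Theorem 7.7.1]. Consider independent centered symmetric matrices of norm at most $\ell$, whose second moments sum to at most $V$, and put $v=\|V\|$. For $\eta\ge\sqrt v+\ell/3$, the top eigenvalue of their sum exceeds $\eta$ with probability at most
$$\frac{4\operatorname{Tr}V}v\exp\Big(-\frac{\eta^2/2}{v+\ell\eta/3}\Big).$$
Take $\ell=2/q$. Obtain $V$ from $2\Theta/q$ by raising its top eigenvalue to $v=3/q$, so that $\operatorname{Tr}V/v\le3m$. Apply the inequality with both signs. The restriction on $\eta$ holds if $q\eta^2\ge8$, and otherwise the claim is trivial. The bound passes to separable Hilbert spaces by taking increasing finite-rank projections. ∎

### B.2 Proof of Theorem 1

The bounds on rounds and evaluations hold by construction.

**Accuracy.** Let $\eta=t/(2r+2)$ and $W_m=(I+m\widehat C)^{-1/2}$. Let $E_h$ be the event that, after every round $h'\le h$ and for all $m\in\mathcal S$,
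$$\|W_m(T_m-m\widehat C)W_m\|\le(h'+1)\eta.$$
Here round $0$ is the initialization. On $E_h$, at all these times,
$$(1-t/2)(I+m\widehat C)\preceq I+T_m\preceq(1+t/2)(I+m\widehat C).\tag{6}$$
By (5), every score computed up to round $h+1$ then satisfies $z_s(j)/2\le\widetilde z_j\le2z_s(j)$. Since $s\le m$, all probabilities in $J_m$ satisfy $p_j\ge z_m(j)/2$. So each summand of $W_mT_mW_m$ has norm and trace $z_m(j)/(qp_j)\le2/q$.

Initially these summands are independent, and their sum has mean $mW_m\widehat CW_m$, of norm at most $1$ and trace at most $m$. So Lemma 2 applies to round $0$.

For round $h+1$, condition on all lists and probabilities so far. The surviving $\omega_j$ are independent and uniform on $(0,p_j]$, and the new probabilities are determined. The new summands are therefore independent, and their sum has the old $W_mT_mW_m$ as its mean. (A new probability is zero only if $\phi_j=0$, and such entries contribute nothing.) On $E_h$, this mean has norm at most $3/2$ and trace at most $2m$.

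Lemma 2 and a union bound show that $E_r$ fails with probability at most $24(r+1)|\mathcal S|\lambda^{-1}e^{-q\eta^2/8}$. On $E_r$, (5) and (6) give (1).

**Size.** For $s\le m$, the number of initial entries of $J_m$ with $\omega_j\le2z_s(j)$ is binomial with mean at most $2qms^{-\beta}$. Since $ms^{-\beta}\ge1$, it exceeds $4qms^{-\beta}$ with probability at most $e^{-2q/3}$. As $|\mathcal S|\le1/\lambda$, all the failure probabilities sum to at most
$$49r\lambda^{-2}e^{-qt^2/(128r^2)}\le\delta.$$
Outside these failures, thinning $J_m$ with $J_s$ leaves at most $4qms^{-\beta}$ entries.

We prove by induction that, after round $h$,
$$m\le B^{F_h(c)}\ \Longrightarrow\ |J_m|\le8qB^c\qquad\text{for all }m\in\mathcal S,\ c\in[0,1].$$
This is clear for $h=0$. Suppose that $m\le B^{F_{h+1}(c)}$, and let $u$ attain the maximum in (2). Let $s$ be the largest power of two not exceeding $\min(m,B^{F_h(u)})$.

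By induction, $|J_m|\le8qB^{1-u}$ and $|J_s|\le8qB^u$. Since $u\le1/2$, the scale $s$ passes the test in step 2, so the algorithm uses a scale at least as large. The new size is at most
$$4qms^{-\beta}\le8q\max\{m^{1/\alpha},\ mB^{-\beta F_h(u)}\}\le8qB^c.$$
Taking $h=r$ and $m=1/\lambda$ finishes the proof. ∎

## C Theoretical analysis for the lower bound

### C.1 Definitions

**The matrix.** Give the points independent *types* $\tau_1,\dots,\tau_n\in\{1,2,\dots\}$ with law $\pi$, where $\pi(\tau\ge k)=k^{1-\alpha}$. For integers $k\ge1$ and reals $z\ge1$,
$$(\alpha-1)(k+1)^{-\alpha}\le\pi_k\le(\alpha-1)k^{-\alpha},\qquad\pi(\tau\ge z)\le z^{1-\alpha}.\tag{7}$$
Set $\widehat K_{ij}=\kappa^2\mathbf 1\{\tau_i=\tau_j\}$, with $\kappa^2=101^{-\alpha}$.

**Parameters.** Put
$$\varepsilon=\frac1{2r},\qquad\xi=2r\log(100rB),\qquad D_h=B^{\theta_h/\alpha}.$$
Let $a$ be the smallest number with
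$$a\ge8\alpha r(42r+2\xi),\qquad a^{\alpha-1}\ge10^5\alpha r^3\log_2B,\tag{8}$$
and let $b=(2a)^{\alpha-1}$. Each of $\xi,a,b$ is at most a power of $2r\log_2B$ that depends only on $\alpha$. In Sections C.2 and C.3 we assume that at most $Q$ pairs are queried in total, and that
$$Q\le\frac B{4b^2},\qquad b\xi\le B^{1/(2\alpha)}.\tag{9}$$

**A more informative oracle.** Let $\mathcal N_h(i)$ be the set of points $j\ne i$ compared with $i$ in the first $h$ rounds. We call them the neighbors of $i$. Define thresholds by $\sigma_0(i)=1$ and, writing $\Delta=|\mathcal N_{h+1}(i)|$,
$$\sigma_{h+1}(i)=\begin{cases}1&\text{if }\Delta=0,\\ \lceil aB^{F_h(u)/\alpha}\rceil&\text{if }b\Delta=B^u\text{ with }0\le u\le1/2,\\ \infty&\text{if }b\Delta>\sqrt B.\end{cases}$$
By Lemma 1, the thresholds are nondecreasing in $h$.

At the end of round $h$, the oracle *reveals* $\tau_i$ if $\tau_i<\sigma_h(i)$, or if $\tau_i=\tau_j$ for some $j\in\mathcal N_h(i)$. The other points are *hidden*. The history $\mathcal F_h$ records the points and types revealed in each of the first $h$ rounds. It determines all the answers, since two neighbors have the same type only if both are revealed.

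A *strategy* chooses the queries of round $h+1$ as a function of $\mathcal F_h$, and $J$ as a function of $\mathcal F_r$. Every algorithm becomes a strategy once its random seed is fixed. Note that $\mathcal N_{h+1}$ and $\sigma_{h+1}$ are determined by $\mathcal F_h$.

**Weights.** Let $w_h(i)=\sigma_h(i)^{\alpha-1}$ if $i$ is hidden after round $h$, and $w_h(i)=0$ otherwise. Write $w_h(V)=\sum_{i\in V}w_h(i)$.

Let $\mu_h$ be the product measure on the hidden types under which $\tau_i$ has law $\pi(\,\cdot\mid\tau\ge\sigma_h(i))$. Then
$$\mu_h(\tau_i=k)\le w_h(i)\,\pi_k,\qquad\mu_h(\tau_i=k)\le(\alpha-1)/\sigma_h(i).\tag{10}$$

**Forbidden events.** For each hidden $i$, the event that $\tau_i$ equals the type of some revealed neighbor is *forbidden*. For each pair of hidden neighbors $i,j$, the event $\tau_i=\tau_j$ is also forbidden.

Given $\mathcal F_h$, the hidden types have law $\mu_h$ conditioned on no forbidden event occurring. Indeed, every assignment that produces this history agrees with the revealed types, respects the thresholds and avoids the forbidden events. Conversely, since thresholds and neighborhoods only grow, induction on the rounds shows that every such assignment produces this history.

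**Definition 1.** Let $\gamma_0=1$ and $\gamma_{h+1}=(1+\varepsilon)^2\gamma_h+2$, so that $\gamma_h\le e(2r+1)\le9r$ for $h\le r$. The history $\mathcal F_h$ is *good* if:

- **(H1)** For each hidden $i$, the forbidden events involving $\tau_i$ have total $\mu_h$-probability at most $\varepsilon/4$.
- **(H2)** For all $c\in[0,1]$, every set $V$ with $|V|\le B^c/b$ has $w_h(V)\le\gamma_hB^{G_h(c)}$.
- **(H3)** At most $hD_h$ distinct revealed types are at least $aD_h$.

The empty history $\mathcal F_0$ is good.

### C.2 Preliminary results

The first lemma shows that, for upper bounds, the hidden types behave almost as if they were independent.

**Lemma 3.** *Condition on a good history $\mathcal F_h$.*

*(a) If $f\ge0$ depends on the types of $k$ hidden points, then $\mathbb Ef\le(1+\varepsilon)^k\mu_h(f)$.*

*(b) Let $V$ be a set of hidden points, and let $0\le f_i\le M$ for $i\in V$. With probability at least $1-1/(100rB)$,*
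$$\sum_{i\in V}f_i(\tau_i)\le(1+\varepsilon)^2\sum_{i\in V}\mu_h(f_i)+M\xi.$$

*Proof.* We use the following form of the local lemma [16]. Let $\mathcal A$ be a finite family of events in a product space with measure $\mu$. For an event $E$, let $\Gamma(E)$ be the other members of $\mathcal A$ that share a variable with $E$. Suppose that numbers $x_A\in[0,1)$ satisfy $\mu(A)\le x_A\prod_{A'\in\Gamma(A)}(1-x_{A'})$ for all $A\in\mathcal A$. Then every event $E$ satisfies
$$\mu(E\mid\text{no member of }\mathcal A\text{ occurs})\le\mu(E)\prod_{A\in\Gamma(E)}(1-x_A)^{-1}.$$

Apply this to the forbidden events, with $x_A=2\mu_h(A)$. By (H1), the product of $1-x_A$ over the events involving any one variable is at least $1-\varepsilon/2$. Each event involves at most two variables, and $(1-\varepsilon/2)^2\ge1/2$, so the hypothesis holds. Since $(1-\varepsilon/2)^{-1}\le1+\varepsilon$, part (a) follows for indicators, and hence for all $f\ge0$.

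For (b), let $g_i=e^{\varepsilon f_i/M}-1$, so that $0\le g_i\le(1+\varepsilon)\varepsilon f_i/M$. Expanding the product and applying (a) to each term,
$$\mathbb E\prod_i(1+g_i)\le\prod_i\big(1+(1+\varepsilon)\mu_h(g_i)\big)\le\exp\Big(\frac{\varepsilon(1+\varepsilon)^2}M\sum_i\mu_h(f_i)\Big).$$
Markov's inequality bounds the failure probability by $e^{-\varepsilon\xi}=1/(100rB)$. ∎

The second lemma limits the number of rare types in any set that the strategy can name.

**Lemma 4.** *Condition on a good history $\mathcal F_h$, with $h\le r$. Let $u\in[0,1]$, let $|V|\le B^u/b$, and put $\sigma=\lceil aB^{F_h(u)/\alpha}\rceil$. Let $Z$ be the number of distinct types at least $\sigma$ among the revealed points of $V$. For hidden $j\in V$, let $0\le f_j\le2$ satisfy $\mu_h(f_j)\le2w_h(j)\sigma^{1-\alpha}$. Then, with probability at least $1-1/(100rB)$,*
$$Z+\sum_{j\in V\text{ hidden}}f_j(\tau_j)\le\frac\sigma{8\alpha r}.$$

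*Proof.* If $u\le\theta_h/\alpha$, then $\sigma\ge aB^u$ by Lemma 1(d). The left side is at most $2|V|\le2\sigma/a$, which suffices by (8).

Otherwise $G_h(u)=F_h(u)\ge\theta_h$. Then $\sigma\ge aD_h$, and (H3) gives $Z\le r\sigma/a$. By (H2), $w_h(V)\le9r(\sigma/a)^\alpha$. Lemma 3(b) therefore bounds the sum by $41r\sigma a^{-\alpha}+2\xi$. Since $\sigma\ge a$, the total is at most $(42r+2\xi)\sigma/a$, and (8) applies again. ∎

### C.3 Analysis of one round

**Lemma 5.** *Let $h<r$. Given a good history $\mathcal F_h$, the history $\mathcal F_{h+1}$ is good with probability at least $1-1/(50r)$.*

*Proof.* Write $\Delta_i=|\mathcal N_{h+1}(i)|$, so that $\sum_i\Delta_i\le2Q$.

**Analysis of (H1).** Points with $\Delta_i=0$ have no forbidden events, and points with an infinite threshold are revealed. Take any other point $i$, and put $\sigma=\sigma_{h+1}(i)$ and $V=\mathcal N_{h+1}(i)$. For each $j\in V$ hidden after round $h$, write $\sigma'=\sigma_{h+1}(j)$ and
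$$f_j(k)=\mathbf 1\{k\ge\sigma\}+\mathbf 1\{k\ge\sigma'\}\,\pi(\tau\ge\sigma\mid\tau\ge\sigma').$$
The second term is zero if $\sigma'=\infty$. By (10), each term has $\mu_h$-mean at most $w_h(j)\sigma^{1-\alpha}$, so Lemma 4 applies.

Suppose that $i$ is still hidden after round $h+1$. Under $\mu_{h+1}$ its type is at least $\sigma$, and takes each value with probability at most $(\alpha-1)/\sigma$. We count the contributions to (H1) in units of $(\alpha-1)/\sigma$:

- The neighbors revealed by round $h$ together contribute at most $Z$.
- A neighbor $j$ revealed in round $h+1$ contributes at most $\mathbf 1\{\tau_j\ge\sigma\}$.
- A neighbor $j$ that is still hidden contributes at most $\mu_{h+1}(\tau_j\ge\sigma)$. This is the second term of $f_j(\tau_j)$.

By Lemma 4, the total probability is at most $1/(8r)=\varepsilon/4$. We have used the lemma for at most $2Q$ points.

**Analysis of (H2).** For $u\in[0,1/2]$, the definitions of the thresholds and of $b$ give
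$$b\Delta_i\le B^u\ \Longrightarrow\ \sigma_{h+1}(i)^{\alpha-1}\le bB^{\beta F_h(u)}.\tag{11}$$
For $i$ hidden after round $h$, let $f_i(k)=\sigma_{h+1}(i)^{\alpha-1}\mathbf 1\{k\ge\sigma_{h+1}(i)\}$, with $f_i=0$ if the threshold is infinite. Then $w_{h+1}(i)\le f_i(\tau_i)$ and $\mu_h(f_i)\le w_h(i)$. By (11), $f_i\le M:=bB^{\beta\theta_{h+1}}$. By (9) and $\theta_{h+1}\ge1/2$, we have $M\xi\le B^{\theta_{h+1}}$.

There are at most $Q$ nonempty sets of the form $U=\{i:\Delta_i>z\}$ with $z>0$. Applying Lemma 3(b) to each of them, we may assume that they all satisfy
$$w_{h+1}(U)\le(1+\varepsilon)^2w_h(U)+B^{\theta_{h+1}}.\tag{12}$$

Now fix $c$ and a set $V$ with $|V|\le B^c/b$. The function $u\mapsto F_h(1-u)-c-\beta F_h(u)$ is continuous, nonincreasing, and nonnegative at $0$. Let $u$ be a zero in $[0,1/2]$ if there is one, and let $u=1/2$ otherwise. In both cases $G_{h+1}(c)=c+\beta F_h(u)$. By (11), the points of $V$ with $b\Delta_i\le B^u$ have total new weight at most $B^{G_{h+1}(c)}$.

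The other points of $V$ lie in $U=\{i:b\Delta_i>B^u\}$. If $u=1/2$, they are revealed and have weight zero. If $u<1/2$, then
$$G_{h+1}(c)=F_h(1-u)=G_h(1-u)\ge\theta_{h+1}.$$
Moreover $|U|\le2Qb/B^u\le B^{1-u}/b$ by (9). So (H2) at time $h$ and (12) give
$$w_{h+1}(U)\le\big((1+\varepsilon)^2\gamma_h+1\big)B^{G_{h+1}(c)}.$$
Adding the two parts proves (H2) at time $h+1$.

**Analysis of (H3).** Put $D=D_{h+1}$, so that $D^\alpha=B^{G_h(1/2)}$ and $D\ge D_h$. It suffices to show that at most $D$ types that are at least $aD$ are revealed for the first time in this round.

A finite threshold reveals only types below $aD$, and a match with an already revealed point produces no new type. This leaves two sources.

The first is a hidden point whose threshold becomes infinite. There are at most $2Qb/\sqrt B\le\sqrt B/b$ such points, so their total weight is at most $9rD^\alpha$ by (H2). By Lemma 3(a), (7) and (10), the expected number of them with type at least $aD$ is at most $\frac32\cdot9r\,a^{1-\alpha}D$.

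The second is a match between two hidden neighbors $i,j$. By the same bounds,
$$\mathbb P(\tau_i=\tau_j\ge aD\mid\mathcal F_h)\le\tfrac94(\alpha-1)(aD)^{1-2\alpha}\,w_h(i)w_h(j).$$
To sum over pairs, group the points $i$ according to $k/2<\Delta_i\le k$, where $k\le2Q$ is a power of two. There are at most $\log_2B$ groups. Write $bk=B^v$, so that $v\in[0,1]$. The group has at most $4Q/k\le B^{1-v}/b$ points, and each has at most $B^v/b$ neighbors. By (H2) and the concavity of $G_h$,
$$\sum_{i\text{ in the group}}w_h(i)\,w_h(\mathcal N_{h+1}(i))\le81r^2B^{G_h(1-v)+G_h(v)}\le81r^2D^{2\alpha}.$$

The expected number of new types from both sources is therefore at most $200\alpha r^2(\log_2B)\,a^{1-\alpha}D$. By (8), this is at most $D/(100r)$. Markov's inequality shows that (H3) fails with probability at most $1/(100r)$.

Finally, the analyses of (H1) and (H2) used at most $3Q\le B$ events, each failing with probability at most $1/(100rB)$. ∎

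**Theorem 4.** *Assume (9). Let $c\in[0,1]$ and $\sigma=\lceil aB^{F_r(c)/\alpha}\rceil$. For every strategy with $|J|\le B^c/b$, with probability at least $0.97$, at least half of the types in $[\sigma,2\sigma)$ do not occur in $J$.*

*Proof.* By Lemma 5, $\mathcal F_r$ is good with probability at least $0.98$. Apply Lemma 4 with $h=r$, $u=c$, $V=J$ and $f_j(k)=\mathbf 1\{k\ge\sigma\}$. Except with probability $0.01$, the list $J$ contains at most $\sigma/8$ distinct types that are at least $\sigma$. ∎

### C.4 Proof of Theorem 2

Choose $\nu_\alpha$ so that $L\ge\max\{4b^2,(b\xi)^{2\alpha}\}$. If the second condition in (9) fails, then $L>B$, so $J$ is empty. Otherwise Theorem 4 applies for each value of the random seed. In both cases its conclusion holds with probability at least $0.97$.

**The matrix belongs to the class.** Let $n_k$ be the number of points of type $k$, and let $\widehat\pi_{\ge k}$ be the fraction of points with type at least $k$. The sequence $k^{\alpha-1}\widehat\pi_{\ge k}$ is a nonnegative martingale in $k$ that starts at $1$. With probability at least $0.99$ it never exceeds $100$. In that case, for any $\lambda'>0$, taking $k=\lceil(\kappa^2/\lambda')^{1/\alpha}\rceil$ gives
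$$d_{\rm eff}(\lambda')=\sum_j\frac{\kappa^2n_j}{\kappa^2n_j+\lambda'n}\le k-1+\frac{100\kappa^2k^{1-\alpha}}{\lambda'}\le101\Big(\frac{\kappa^2}{\lambda'}\Big)^{1/\alpha}=(\lambda')^{-1/\alpha}.$$

**A missed type violates (1).** By (7), every $k\in[\sigma,2\sigma)$ satisfies
$$\pi_k\ge(\alpha-1)(4a)^{-\alpha}B^{-F_r(c)}.\tag{13}$$
Recall that $B^{-F_r(c)}\ge L\lambda$ and $n\lambda\ge1$. After increasing $\nu_\alpha$, we therefore have $\kappa^2\pi_k>2\lambda$ and $n\pi_k\ge8\log(100\sigma)$. By the Chernoff bound, with probability at least $0.99$, all these types have $n_k\ge n\pi_k/2$, and so $\kappa^2n_k>\lambda n$.

Let $i$ be a point whose type $k\in[\sigma,2\sigma)$ does not occur in $J$. Then $\widehat K_{J,i}=0$, and for every choice of $A$,
$$\widetilde\ell_J(i,\lambda)=\frac{\kappa^2}{\lambda n}>\frac{2\kappa^2}{\kappa^2n_k+\lambda n}=2\ell(i,\lambda).$$
So with probability at least $0.95$ over the types and the seed, $\widehat K\in\mathcal K_\alpha$ and (1) fails. Averaging gives a fixed matrix in $\mathcal K_\alpha$ on which (1) fails with probability at least $0.9$. ∎

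### C.5 Proofs of Corollaries 1 and 2

For the upper bound in Corollary 1, apply Theorem 1 with $B=\lambda^{-e_r}$ and $c=\theta_r/\alpha$. By Lemma 1(d), $B^{F_r(c)}=1/\lambda$ and $B^c=\lambda^{-1/\alpha}$.

For the lower bound, write $N=1/\lambda$. Consider an algorithm with budget $Q\ge1$ and at most $PN^{1/\alpha}$ columns, where $P\ge1$. Suppose that it achieves (1) for $t=1$ with probability at least $1/2$ on every matrix in the class. Put
$$L_0=(4r\log_2N)^{\nu_\alpha},\qquad\Lambda=(L_0^2P)^{1/\beta}.$$
If $N^\beta<L_0P\Lambda$, then $N^{e_r}\le N^2$ is at most a fixed power of $L_0P$, and there is nothing to prove.

Otherwise set $B=(N/\Lambda)^{e_r}$, and define $c$ by $B^c=L_0PN^{1/\alpha}$. Then $2\le B^c\le N/\Lambda\le B\le N^2$. Hence $c\in[0,1]$ and $L\le L_0$. By Lemma 1(c),
$$B^{F_r(c)}\le B^{c+\beta\theta_r}=L_0PN\Lambda^{-\beta}=N/L_0.$$
Theorem 2 now gives $Q>B/L\ge N^{e_r}/(\Lambda^2L_0)$. The loss is a fixed power of $2Pr\log_2N$, which proves Corollary 1.

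For Corollary 2, it is enough to consider $r\le\log N$. By Corollary 1, the stated budget requires $(e_r-e_\infty)\log N=O(\log\log N)$. It is sufficient as soon as $(e_r-e_\infty)\log N\le\log\log N$. Parts (b) and (c) of Proposition 1 turn these conditions into the stated numbers of rounds. ∎

## D Proof of Theorem 3

**Part (a).** The initial lists use fewer than $2q/\lambda$ training points, which are independent draws from the input distribution. The proof of Theorem 1 therefore applies with $C$ in place of $\widehat C$. It gives the size bound and, by (6),
$$I+C/\lambda\preceq2(I+T_{1/\lambda}).$$
Let $g$ be the component of $f_{\mathcal H}$ orthogonal to the span of the centers. Then $T_{1/\lambda}\,g=0$, so
$$\mathcal R(J)\le\langle g,Cg\rangle\le\lambda\|g\|^2\le\lambda.$$

**Part (b).** Take $\sigma$ as in Theorem 4. Let $x=(\tau,\zeta)$, where $\tau\sim\pi$ and $\zeta$ is an independent uniform sign. Use the feature map $\phi(x)=\kappa\zeta\,\mathbf e_\tau\in\ell^2$, where $(\mathbf e_k)$ is the standard basis. Let
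$$f_{\mathcal H}=\sigma^{-1/2}\sum_{\sigma\le k<2\sigma}\mathbf e_k,$$
and let $y\in\{-1,1\}$ have conditional mean $f_{\mathcal H}(x)$. The calculation of the effective dimension in Section C.4, with $\pi$ in place of the empirical frequencies, shows that this problem is admissible.

Because of the random sign, $y$ is independent of $\tau$. We may thus generate the data by drawing $\tau_i$, $y_i$ and a uniform variable $\omega_i$ independently, and computing $\zeta_i$ as a function of these three.

Condition on all the $y_i$ and $\omega_i$, and on the seed. The types are still independent with law $\pi$. An off-diagonal kernel value is zero unless the two types agree. In that case both types are revealed, and they determine the two signs. The selection rule is therefore a strategy in the sense of Section C.1.

As at the start of Section C.4, with probability at least $0.97$ the list $J$ misses at least half of the types in $[\sigma,2\sigma)$. Every function in the span of the centers vanishes on inputs of these types, while $f_{\mathcal H}(x)^2=\kappa^2/\sigma$ there. By (13),
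$$\mathcal R(J)\ge\frac{\kappa^2}2(\alpha-1)(4a)^{-\alpha}B^{-F_r(c)}\ge\frac{B^{-F_r(c)}}L,$$
provided that $\nu_\alpha$ is large enough. ∎
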